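# Two-stage distributionally robust optimization with marginal constraints is EXP-complete at high accuracy, even with three uniform marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of two-stage linear distributionally robust optimization (DRO) with fixed one-dimensional marginals and arbitrary dependence. The marginals are finite mixtures of point masses and uniform distributions, and all numbers, including the accuracy $\epsilon$, are written in binary. The problem is complete for NP, #P, PSPACE or EXP when the number of non-discrete marginals is at most zero, one, two or three, respectively. It stays in EXP for any number of marginals. EXP-hardness already holds for a minimum-cost flow problem with three uniformly distributed arc capacities. Hence, without any complexity assumption, no deterministic algorithm runs in time polynomial in the instance size and $\log(1/\epsilon)$. We also prove EXP-completeness for assemble-to-order systems and for supply chain network design with edge failures. The results beyond NP concern exact or high-accuracy solution, and we show that an NP oracle suffices at inverse-polynomial normalized accuracy.

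**Key words:** distributionally robust optimization; marginal constraints; multi-marginal optimal transport; network flows; computational complexity.

## 1. Two-stage DRO with marginal constraints

Let $\Gamma(\mu_1,\dots,\mu_N)$ be the set of couplings of compactly supported distributions $\mu_1,\dots,\mu_N$ on $\mathbb R$. We consider

$$\phi_{\rm DRO}:=\min_{a\in S_1}\phi(a),\qquad \phi(a):=\langle c_1,a\rangle+\sup_{\mu\in\Gamma(\mu_1,\dots,\mu_N)}\int Q(a,x)\,\mu(\mathrm dx),$$

where $Q(a,x)$ is the value of a linear minimization problem whose right-hand side is affine in $(a,x)$.

Neufeld and Xiang (2022) solve this problem to any certified accuracy $\epsilon$ without requiring discrete marginals. Their guarantee uses a global optimization oracle and a number of moment constraints that grows like $1/\epsilon$. NP-hardness explains the oracle, but it does not explain the second cost. One might hope that a better relaxation, together with a mixed-integer solver, would handle continuous marginals with effort polynomial in $\log(1/\epsilon)$. We show that continuous marginals are a separate and much stronger source of difficulty.

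### 1.1. Settings

An *instance* consists of the following rational data:

- a vector $c_1$ and a non-empty polytope $S_1\subset\mathbb R^{K_1}$, given by inequalities;
- marginals that are finite mixtures of uniform distributions on intervals, where an interval may be a single point;
- a second-stage linear program whose value is finite for $a\in S_1$ and $x\in\prod_i\operatorname{supp}\mu_i$.

By dualizing the second stage and intersecting with a large box, we can write in polynomial time

$$Q(a,x)=\max_{\lambda\in S_2^*}\langle \mathbf Va+\mathbf Wx+b,\lambda\rangle\tag{1}$$

for a polytope $S_2^*$ (compare Neufeld and Xiang 2022, Lemma 2.3). This extends $Q$ to a convex Lipschitz function on the whole space.

**Definition 1.1.** For $0\le d\le\infty$, the task $\mathrm{DRO}_d$ is the following. Given an instance with at most $d$ non-discrete marginals and a rational $\epsilon>0$, all in binary, output $\hat a\in S_1$ and $\hat\phi$ such that $\phi(\hat a)\le\phi_{\rm DRO}+\epsilon$ and $|\hat\phi-\phi_{\rm DRO}|\le\epsilon$.

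A task is *complete* for a class if it can be solved in polynomial time with an oracle from the class, and every problem in the class can be solved in polynomial time with an oracle for the task. EXP denotes deterministic time $2^{\mathrm{poly}}$.

### 1.2. Examples

**Example 1.2 (Capacity purchase).** A single-commodity network has rational arc costs, capacities and node demands. There are $N$ arcs with uncertain capacities $x_1,\dots,x_N\in[0,1]$. One further arc has capacity $\bar ua$, where $\bar u>0$ is given and $a\in[0,1]$ is bought in advance at price $c_1\ge0$. The network is feasible for all $(a,x)$, and $Q(a,x)$ is the minimum cost of a flow.

The next two models are applications considered by Neufeld and Xiang (2022). We use the following formulations.

**Example 1.3 (Assemble-to-order system).** Parts are ordered in quantities $a\ge0$ at positive prices. Products have returns $q>0$, a bill of materials $\mathbf U\ge0$ and uncertain demands $x$. Unused parts have no value, so

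$$Q(a,x)=-\max\{\langle q,z\rangle:\mathbf U^{\mathsf T}z\le a,\ 0\le z\le x\}.$$

Orders can be restricted to a box without loss.

**Example 1.4 (Supply chain network design).** Goods move from suppliers with limited supply, through processing facilities, to customers with uncertain demands. Edges have positive unit costs. Some edges are vulnerable, and a failed edge carries nothing. The first stage buys throughput at each facility, at a positive price and up to a given limit. The purchase must suffice when all demands are maximal and all vulnerable edges fail; a flow certifying this is included among the first-stage variables. The second stage meets the realized demands at minimum cost.

## 2. Contributions

**Theorem 2.1 (Classification).**

(i) *The task $\mathrm{DRO}_d$ is complete for the following classes.*

| $d$ | $0$ | $1$ | $2$ | $3\le d\le\infty$ |
|---|---|---|---|---|
| class | NP | #P | PSPACE | EXP |

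*For $d=1,2,3$, hardness holds for Example 1.2 with $N=d$ and all marginals uniform on $[0,1]$.*

(ii) *Deciding whether $\phi_{\rm DRO}\le\theta$ for a given rational $\theta$ is EXP-complete under polynomial-time many-one reductions. This holds both for general instances and for Example 1.2 with three uniform marginals.*

(iii) *Fix any distribution $\nu$ on $[0,1]$ whose density is bounded above and bounded away from zero. In Example 1.2 with $N=3$ and $\mu_1=\mu_2=\mu_3=\nu$, it is EXP-hard to distinguish whether all optimal decisions lie in $[0,\frac13]$ or all lie in $[\frac23,1]$.*

**Theorem 2.2 (Applications).** *The task $\mathrm{DRO}_3$ remains EXP-complete for each of the following classes:*

(i) *assemble-to-order systems in which every product needs one unit each of at most two parts, three demands are uniform, and every other demand takes at most two values;*

(ii) *supply chain networks in which three demands are uniform on intervals, all other demands are deterministic, and every vulnerable edge fails with probability $\frac12$.*

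**Corollary 2.3 (Unconditional intractability).** *There is an $\alpha>0$ such that every deterministic Turing machine solving $\mathrm{DRO}_3$ takes more than $2^{L^\alpha}$ steps on infinitely many inputs, where $L$ is the input length including $\epsilon$. This remains true for Example 1.2 with three uniform marginals and for both classes in Theorem 2.2.*

*Proof.* By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{n^2})$. Our reductions map its words of length $n\ge2$ to single inputs of length at most $n^\beta$, for a constant $\beta$. Take $\alpha=1/\beta$. ∎

The hardness proof has two parts. First, a coupling of three equal marginals can describe a stationary controlled random process: one coordinate is the state, and the other two are the outcomes of a coin toss. Second, the cost of a flow, as a function of three capacities, can reproduce any function computed by a circuit on an exponentially fine grid. It does so up to a small error and up to separable terms, whose expectation does not depend on the coupling.

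Section 4 gives this construction in four steps, and Section 5 deduces the hardness statements of Theorem 2.1. Section 6 proves the upper bounds, and Section 7 proves Theorem 2.2.

## 3. Related studies

**Marginal models.** Meilijson and Nádas (1979) and Natarajan, Song and Teo (2009) derive convex reformulations for worst-case expectations with given marginals. Chen, Ma, Natarajan, Simchi-Levi and Yan (2022) prove NP-hardness for linear programs and identify tractable cases, including appointment scheduling. Agrawal, Ding, Saberi and Ye (2012) study the loss from assuming independence.

**Stochastic programming.** Two-stage problems with independent parameters are #P-hard (Dyer and Stougie 2006; Hanasusanto, Kuhn and Wiesemann 2016). The closest result to ours is due to Buchheim (2026), who obtains #P-hardness from a single uniform variable by means of a polygon with a compact extended formulation. This already gives the hardness of $\mathrm{DRO}_1$ for general linear recourse. Our hardness result for $d=1$ adds only the network structure. We know of no earlier lower bound beyond #P for the present model.

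**Optimal transport.** Altschuler and Boix-Adserà (2021) prove NP-hardness for multi-marginal problems with a growing number of marginals. Taşkesen, Shafieezadeh-Abadeh and Kuhn (2023) prove #P-hardness of semi-discrete transport in growing dimension. Our inner problem has three marginals on the line.

**Techniques.** Step 1 combines the theorem of Fortnow and Lund (1993) with occupation measures, as in Manne (1960). For EXP-completeness of other succinct linear programs, see the games of Feigenbaum, Koller and Shor (1995). Simulating circuits by flows with geometrically decreasing weights goes back to Goldschlager, Shaw and Staples (1982). Removing signs by doubling variables appears in Hochbaum, Megiddo, Naor and Tamir (1993). Step 3 uses the cube of Klee and Minty (1972), which can have all its vertices on a planar shadow (Gärtner, Helbling, Ota and Takahashi 2013). Its doubled form is a dual version of the counting networks of Zadeh (1973) and Disser and Skutella (2019). The latter obtain NP-hardness results for parametric flows.

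## 4. From computations to networks

### Step 1: Stationarity

**Definition 4.1 (Table).** Let $M=2^n$ and $[M]=\{0,\dots,M-1\}$. A *table* is a function $T:[M]^d\to\{-2,-1,0,1\}$ given by a Boolean circuit. For a probability vector $m$ on $[M]$, let $\operatorname{val}_m(T)$ be the largest expectation of $T$ under a distribution whose $d$ marginals all equal $m$. We omit $m$ when it is uniform.

We use the theorem of Fortnow and Lund (1993) that every language $A\in\mathrm{EXP}$ has a public-coin interactive proof with a polynomial-space, exponential-time verifier. Equivalently, there is a machine with these resource bounds that has choice steps and fair coin steps, where choices may depend on all earlier coins. Its maximal acceptance probability is at least $\frac23$ on words in $A$ and at most $\frac13$ on all other words.

**Lemma 4.2.** *Let $d=3$ and $A\in\mathrm{EXP}$, or let $d=2$ and $A\in\mathrm{PSPACE}$. From a word $\zeta$ one can compute in polynomial time a table $T$ such that, for every $m$,*

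$$\zeta\notin A\ \Rightarrow\ \operatorname{val}_m(T)=0,\qquad \zeta\in A\ \Rightarrow\ \operatorname{val}_m(T)\ge\tfrac13\min_km_k .$$

*Proof.* Let $d=3$. Add a step counter to the machine, so that its configuration graph is acyclic. Encode configurations as elements of $[M]$, with $n$ polynomial in $|\zeta|$, and treat invalid encodings as rejecting halting configurations. We may assume that the initial configuration $s_0$ is not halting, and that each non-halting $s$ has two successors $s',s''$, possibly equal.

Pay $1$ for acceptance and $-1$ for rejection, and let $Y(s)\in[-1,1]$ be the optimal expected payoff from $s$. Then $Y(s_0)\ge\frac13$ if $\zeta\in A$, and $Y(s_0)\le-\frac13$ otherwise. Define $T$ as follows.

- The *moves* are $(s,s',s'')$ and $(s,s'',s')$ for a coin configuration $s$, and $(s,s',s')$ and $(s,s'',s'')$ for a choice configuration $s$. They have value $0$.
- The *restarts* are $(s,s_0,s_0)$ for halting $s$. They have value $Y(s)=\pm1$.
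- Diagonal triples have value $0$, and all remaining triples have value $-2$.

This function is computable in polynomial time, which gives its circuit.

If $\zeta\notin A$, then each kind of triple satisfies

$$T(k_1,k_2,k_3)\le Y(k_1)-\tfrac12Y(k_2)-\tfrac12Y(k_3).$$

The right side has mean zero when the marginals agree. The diagonal coupling attains zero.

If $\zeta\in A$, run the machine with optimal choices. At each step record the move whose second entry is the next configuration, and at the end record the restart. Let $\chi(k)$ be the probability that the triple $k$ is recorded, and let $h(s)\le1$ be the probability of visiting $s$.

In every run, the first entries and the second entries both list each visited configuration once. So the first two marginals of $\chi$ equal $h$. The coins are fair, so $\chi$ is symmetric in its last two entries, and its third marginal is also $h$. Moreover, $\sum_k\chi(k)T(k)=Y(s_0)\ge\frac13$. Multiply $\chi$ by $\min_km_k$ and place the missing mass on the diagonal. This gives the required coupling.

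For $d=2$, use a deterministic polynomial-space machine, drop the third entry, and use the bound $T(k_1,k_2)\le Y(k_1)-Y(k_2)$. ∎

The bounded error in the theorem of Fortnow and Lund matters here. Simply replacing the universal steps of an alternating machine by coin steps could give a doubly exponentially small gap, which an $\epsilon$ of polynomial length cannot resolve.

### Step 2: Median circuits

Consider a network with a distinguished node $0$, demands $r_v$ summing to zero, and arcs $e=(v,w)$ with costs $\kappa_e$ and capacities $u_e\in[0,\infty]$. By linear programming duality, the minimum cost of a flow equals

$$\max_{\pi:\ \pi_0=0}\ \sum_vr_v\pi_v-\sum_{e=(v,w)}u_e(\pi_w-\pi_v-\kappa_e)^+\tag{2}$$

whenever this maximum is finite. An infinite capacity is read as the constraint $\pi_w-\pi_v\le\kappa_e$.

Call a constant, or a constant plus one variable, a *literal*. Suppose we maximize a linear function minus terms $u(\ell-\ell')^+$ or $u|\ell-\ell'|$, subject to constraints $\ell\le\ell'$, where $\ell,\ell'$ are literals and $u\ge0$. By (2), a finite optimal value is the cost of a minimum-cost flow. Infinite capacities can afterwards be replaced by any upper bound on $\sum_v|r_v|$ plus the sum of the finite capacities, since this quantity bounds every basic flow.

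**Definition 4.3 (Median circuit).** A *median circuit* has real inputs $z$ and gate variables $g=(g_s)$. The gates are divided into groups $1,\dots,J$ of at most eight gates each. Gate $s$ has three literals $\ell_{s1},\ell_{s2},\ell_{s3}$ in the inputs and the gates of earlier groups.

Setting each gate in turn to the median of its literals defines the evaluation $g^*(z)$. The *spread* of a gate is then its largest literal minus its smallest. The circuit is *balanced* on a set $Z$ of inputs if the total spread of each group is constant on $Z$. Put

$$G(z,g):=\sum_{j=1}^J49^{-j}\sum_{s\in\text{group }j}\ \sum_{i=1}^3|g_s-\ell_{si}(z,g)|,\qquad\sigma:=\tfrac12\,49^{-J}.$$

**Lemma 4.4 (Rigidity).** *For all $z,z^*,g$, with $g^*=g^*(z^*)$,*

$$G(z,g)\ge G(z^*,g^*)+\sigma\|g-g^*\|_1-\tfrac12\|z-z^*\|_\infty .$$

*If the circuit is balanced on $Z$, then $G(z^*,g^*)$ has the same value $G_0$ for all $z^*\in Z$.*

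*Proof.* For real numbers $\ell_1\le\ell_2\le\ell_3$ we have $\sum_i|t-\ell_i|\ge(\ell_3-\ell_1)+|t-\ell_2|$, with equality at $t=\ell_2$. The equality case gives the second claim.

Let $e_0=\|z-z^*\|_\infty$, and let $e_j$ be the $\ell_1$-distance between $g$ and $g^*$ on group $j$. Group $j$ has at most $24$ literals, and each differs from its value at $(z^*,g^*)$ by at most $\sum_{i<j}e_i$. Hence

$$G(z,g)-G(z^*,g^*)\ge\sum_{j=1}^J49^{-j}\Big(e_j-24\sum_{0\le i<j}e_i\Big).$$

Now use $24\sum_{j>i}49^{-j}\le\frac12\,49^{-i}$. ∎

Call $Z$ *symmetric* if the inputs come in pairs $y,\bar y$ with $\bar y=-y$ on $Z$. On a symmetric set we may also use literals of the form $\kappa-y$. To do so, give every gate a twin in the same group whose literals are the negatives of its own, and read the negative of any variable as its twin. By induction, twins have opposite values and equal spreads on $Z$. From now on we describe groups of at most four gates and add the twins silently.

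**Lemma 4.5 (Simulation).** *Suppose a median circuit is balanced on a symmetric set $Z$, and some of its inputs or gates $\beta=(\beta_1,\beta_2,\dots)$ take values in $\{0,1\}$ on $Z$. Suppose a given Boolean circuit computes the finite binary expansions of numbers $f_1(\beta),\dots,f_r(\beta)\in[0,1)$. Then the median circuit can be extended in polynomial time to one that is balanced on $Z$ and has distinct gates with values $f_1(\beta),\dots,f_r(\beta)$.*

*Proof.* The negation of a bit $u$ is the literal $1-u$. For the conjunction of $u$ and $v$, add the group of four gates

$$\operatorname{med}(0,u',v'),\qquad u'\in\{u,1-u\},\quad v'\in\{v,1-v\}.$$

One of them has value $uv$, and the spreads always sum to $3$.

To assemble an output, let $s$ be the number formed by its first $j-1$ digits, and let $u$ be its $j$th digit. Add the group

$$\operatorname{med}(s,s+2^{-j},u),\qquad\operatorname{med}(s,s+2^{-j},1-u).$$

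Since $0\le s\le1-2^{-j}$, the first gate has value $s+2^{-j}u$. The spreads sum to $(s+2^{-j})+(1-s)=1+2^{-j}$. ∎

### Step 3: Extracting digits

For $y\in[0,M]$ and $k\in[M]$, put

$$\psi_k(y):=(2y-1)k-k^2,\qquad k(y):=\min\{\lfloor y\rfloor,M-1\},$$

$$\psi(y):=\psi_{k(y)}(y),\qquad\Delta(y):=\operatorname{dist}(y,\mathbb Z).$$

The identity $\psi_k(y)-\psi_{k'}(y)=(k-k')(2y-1-k-k')$ gives

$$\psi_{k'}(y)\le\psi(y)-2\Delta(y)\qquad\text{for all }k'\ne k(y).\tag{3}$$

The mean of $\psi$ over $[0,M]$ is $\bar\psi:=\frac1M\sum_kk^2=(M-1)(2M-1)/6$.

Let $P$ be the set of $z=(p,\bar p)\in\mathbb R^{2n}$ that satisfy, with $p_0=\bar p_0=0$ and for $j=1,\dots,n$,

$$\begin{aligned}&(\mathrm A_j)\qquad p_{j-1}\le p_j,&&\bar p_j\le\bar p_{j-1},\\&(\mathrm B_j)\qquad p_j\le\bar p_{j-1}+2^j-1,&&p_{j-1}\le\bar p_j+2^j-1.\end{aligned}$$

The map $t=(p-\bar p)/2$ sends $P$ into the Klee–Minty cube

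$$t_0=0,\qquad t_{j-1}\le t_j\le2^j-1-t_{j-1}\quad(j=1,\dots,n).$$

The slack of the lower bound on $t_j$ is the mean of the two slacks in $(\mathrm A_j)$. The slack of the upper bound is the mean of the two slacks in $(\mathrm B_j)$.

On the cube we have $0\le t_j\le2^j-1$, so the two bounds on $t_j$ differ by at least $1$. The vertices are therefore the points at which exactly one bound is tight for each $j$. By induction, they are integral, and there is exactly one vertex $t^k$ with $t^k_n=k$ for each $k\in[M]$. Define $z^k:=(t^k,-t^k)\in P$ and the linear function

$$F_y(z):=(2y-1)t_n-\sum_{j=1}^n(2^j-1)(t_j-t_{j-1}).$$

**Lemma 4.6.** *Let $y\in[0,M]$ and $k=k(y)$. Then $F_y(z^k)=\psi(y)$, and every $z\in P$ satisfies*

$$\|z-z^k\|_\infty\le2nM,\qquad F_y(z)\le\psi(y)-\frac{\Delta(y)}{nM}\|z-z^k\|_\infty .$$

*Proof.* At a vertex, $(t_j-t_{j-1})(2^j-1-t_{j-1}-t_j)=0$. Equivalently, $(2^j-1)(t_j-t_{j-1})=t_j^2-t_{j-1}^2$. Summing over $j$ gives $F_y(z^{k'})=\psi_{k'}(y)$ for every $k'$.

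Write the image $t$ of $z$ as a convex combination of vertices, with weight $1-\vartheta$ on $t^k$. By (3), $F_y(z)\le\psi(y)-2\vartheta\Delta(y)$.

For each $j$, the bound that is tight at $t^k$ has slack at most $\vartheta M$ at $t$. The two corresponding inequalities, $(\mathrm A_j)$ or $(\mathrm B_j)$, are thus tight at $z^k$ and have slack at most $2\vartheta M$ at $z$. They express $p_j$ and $\bar p_j$ through one variable of index $j-1$ and one slack each. So the largest deviation from $z^k$ grows by at most $2\vartheta M$ per index, and $\|z-z^k\|_\infty\le2nM\vartheta$. Both inequalities follow. ∎

**Lemma 4.7.** *There is a median circuit with $n$ groups, balanced on the symmetric set $\{z^k:k\in[M]\}$, that produces $n$ bits from which $k$ can be computed in polynomial time.*

*Proof.* Group $j$ consists of

$$\beta_j=\operatorname{med}(0,1,p_j+1-2^{j-1})\qquad\text{and}\qquad\operatorname{med}(0,0,p_{j-1}).$$

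Evaluate at $z^k$ and write $t=t^k$. If $t_j=t_{j-1}$, the third literal of $\beta_j$ is $t_{j-1}+1-2^{j-1}\le0$, so $\beta_j=0$. Otherwise that literal is $2^{j-1}-t_{j-1}\ge1$, so $\beta_j=1$. In both cases the spread is $2^{j-1}-t_{j-1}$. The second gate has spread $t_{j-1}$, so the total is constant. The bits tell which bounds are tight, and they determine $k=t_n$ recursively. ∎

### Step 4: Assembly

**Proposition 4.8 (Embedding a table in a network).** *From a table $T$ one can compute in polynomial time a rational $B\ge1$ with the following property. Given a rational $\eta\in(0,1)$, one can construct in polynomial time a network as in Example 1.2 with $N=d$, and rationals $\delta>0$ and $q_0$, such that*

$$0\le Q(a,x)-q_0-\frac1M\sum_{i=1}^d\psi(y_i)-\delta a\big(T(k(y))-1\big)\le\delta B\,\mathbf 1\big\{\min_i\Delta(y_i)<\eta\big\}$$

*for all $a\in[0,1]$ and $x\in[0,1]^d$. Here $y_i=M(1-x_i)$ and $k(y)=(k(y_1),\dots,k(y_d))$.*

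*Proof.* Take inputs $z=(z_1,\dots,z_d)\in P^d$. Lemmas 4.7 and 4.5 give a median circuit that is balanced on the points $(z^{k_1},\dots,z^{k_d})$ and has a gate $o$ with value $(1-T(k))/4$ there. Let $G$, $G_0$ and $\sigma$ be as in Step 2. The constant $G_0$ is found by one evaluation. Put

$$B=\frac{4nM}{\sigma},\qquad\omega=\frac{\eta}{nM^2},\qquad\delta=\frac{\omega\sigma}4,\qquad q_0=-\omega G_0,$$

and define

$$Q(a,x):=\max_{z\in P^d,\ g}\ \Big\{\frac1M\sum_{i=1}^dF_{y_i}(z_i)-\omega G(z,g)-\omega\sigma a\,o^+\Big\}.\tag{4}$$

For $z_i=(p,\bar p)\in P$ we have $p_n-\bar p_n=2t_n\ge0$. Therefore

$$\tfrac1MF_{y_i}(z_i)=\tfrac1MF_M(z_i)-x_i(p_n-\bar p_n)^+.$$

So (4) has the form (2). Each $x_i$ is the capacity of one arc, $\omega\sigma a$ is the capacity of one arc, and all other data are fixed.

Let $z^*=(z^{k(y_1)},\dots,z^{k(y_d)})$ and $g^*=g^*(z^*)$. At $(z^*,g^*)$ the objective equals

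$$q_0+\frac1M\sum_i\psi(y_i)+\delta a\big(T(k(y))-1\big),$$

which proves the lower bound.

Now move to any feasible $(z,g)$. The last term of (4) increases by at most $\omega\sigma\|g-g^*\|_1$. By Lemmas 4.4 and 4.6, the whole objective therefore increases by at most

$$\frac\omega2\|z-z^*\|_\infty-\sum_i\frac{\Delta(y_i)}{nM^2}\|z_i-z_i^*\|_\infty .$$

This is non-positive if all $\Delta(y_i)\ge\eta$, and it is always at most $\omega nM=\delta B$. In particular the maximum is finite, so the network is feasible for all $(a,x)$. ∎

## 5. Controlling the approximation error

*Proof of the hardness statements in Theorem 2.1.* Let all $d$ marginals equal a distribution $\nu$ with density between $1/D$ and $D$, where $D$ is an integer. Let $m$ be the common distribution of the $k(y_i)$, so that $\min_km_k\ge1/(DM)$.

Given a table $T$ and a rational $\tau\in(0,1)$, apply Proposition 4.8 with $\eta=\tau/(2dDB)$. This is possible because $B$ does not depend on $\eta$. Under every coupling, the event $\min_i\Delta(y_i)<\eta$ has probability at most $2dD\eta=\tau/B$. Every coupling of $d$ copies of $m$ arises from a coupling of $d$ copies of $\nu$, by sampling within the cells. Hence

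$$\sup_\mu\int Q(a,x)\,\mu(\mathrm dx)=\phi_0+\delta\big[a(\operatorname{val}_m(T)-1)+e(a)\big],\qquad0\le e(a)\le\tau,\tag{5}$$

where $\phi_0$ does not depend on $a$. For uniform $\nu$, it is the known rational $\phi_0=q_0+d\bar\psi/M$.

*The cases $d=2,3$.* Take $T$ from Lemma 4.2 and put

$$\gamma=\frac1{3DM},\qquad\tau=\frac\gamma{12},\qquad c_1=\delta\Big(1-\frac\gamma2\Big),\qquad\epsilon=\delta\tau .$$

Then

$$\phi(a)=\phi_0+\delta a\Big(\operatorname{val}_m(T)-\frac\gamma2\Big)+\delta e(a),\qquad0\le\delta e(a)\le\epsilon .$$

- If $\zeta\notin A$, the linear term has slope $-6\epsilon$. So $\phi_{\rm DRO}\le\phi_0-5\epsilon$, and $\phi(a)>\phi(1)+\epsilon$ for every $a<\frac23$.
- If $\zeta\in A$, the slope is at least $6\epsilon$. So $\phi_{\rm DRO}\ge\phi_0$, and $\phi(a)>\phi(0)+\epsilon$ for every $a>\frac13$.

Thus any $\epsilon$-optimal decision determines whether $\zeta\in A$. The construction uses $\nu$ only through $D$, which proves (iii). For uniform $\nu$, an $\epsilon$-accurate value also decides membership. So does the comparison with $\theta=\phi_0-3\epsilon$, which gives the hardness in (ii), because EXP is closed under complement.

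*The case $d=1$.* Let $T$ be the indicator function of the satisfying assignments of a Boolean formula. Their number is $M\operatorname{val}(T)$. Take $c_1=0$, $\tau=1/(4M)$ and $\epsilon=\delta\tau$. Since $\operatorname{val}(T)\le1$, equation (5) gives

$$\phi_{\rm DRO}\in\phi_0+\delta(\operatorname{val}(T)-1)+[0,\epsilon].$$

So $\hat\phi$ confines $M\operatorname{val}(T)$ to an interval of length $\frac34$, which determines it.

*The case $d=0$.* This case is known, and we recall a short argument. For a graph with edge set $E$, take $Q(x)=\sum_{ij\in E}|x_i-x_j|$ and fair Bernoulli marginals. The worst-case expectation is the size of a maximum cut, attained by mixing that cut with its complement. ∎

## 6. Matching algorithms

A convex function with a known Lipschitz constant can be minimized to accuracy $\epsilon$ over a non-empty rational polytope in polynomial time, given an oracle for its approximate values. This follows from Grötschel, Lovász and Schrijver (1993, Theorem 4.3.13), applied in the affine hull of the polytope. Moving the output slightly towards a relative interior point makes it exactly feasible. It therefore suffices to evaluate suitable convex functions.

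**Proposition 6.1.** *For every instance, $\phi_{\rm DRO}$ is rational and can be computed exactly in exponential time. The same holds for $\phi(a)$ at a rational point $a$.*

*Proof.* We use the augmentation of Neufeld and Xiang (2022) and the reformulation idea of Natarajan, Song and Teo (2009). By (1), the inner supremum can be taken over joint distributions of $x$ and a vertex $\lambda$ of $S_2^*$. Fix the distribution $\rho$ of $\lambda$. Each $x_i$ can be coupled with $\lambda$ separately, and these couplings can then be glued along $\lambda$.

Let $w^0<w^1<\cdots$ be the values of $w_i=(\mathbf W^{\mathsf T}\lambda)_i$ at the vertices. The comonotone coupling maximizes $\mathbb E[x_iw_i]$, with value

$$\Psi_i(\rho)=w^0\,\mathbb E[x_i]+\sum_{t\ge1}(w^t-w^{t-1})\,L_i\big(\rho\{w_i\ge w^t\}\big).$$

Here $L_i(p)$ is the integral of the quantile function of $\mu_i$ over $[1-p,1]$. If $\mu_i=\sum_h\alpha_h\operatorname{Unif}[l_h,r_h]$, then

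$$L_i(p)=\max\Big\{\sum_h\alpha_h\big(r_hs_h-\tfrac12(r_h-l_h)s_h^2\big):\ 0\le s_h\le1,\ \sum_h\alpha_hs_h=p\Big\}.$$

Consequently,

$$\phi(a)=\max_\rho\Big\{\langle c_1,a\rangle+\mathbb E_\rho\langle\mathbf Va+b,\lambda\rangle+\sum_i\Psi_i(\rho)\Big\}$$

is the maximum of a concave quadratic function over a rational polyhedron of exponential size. The same is true of $\phi_{\rm DRO}$: exchange $\min_a$ and $\max_\rho$ by the minimax theorem, and dualize the linear program in $a$. Such problems have rational optima and are solvable exactly in time polynomial in their size (Kozlov, Tarasov and Khachiyan 1980). ∎

This proves all the EXP upper bounds. The next result completes the proof of Theorem 2.1.

**Proposition 6.2.** *For $d=0,1,2$, the task $\mathrm{DRO}_d$ is solvable in polynomial time with an oracle in NP, #P and PSPACE, respectively.*

*Proof.* Let $\mu_1,\dots,\mu_d$ be the non-discrete marginals, and let $D_i$ be the diameter of the support of $\mu_i$. Let $\Lambda$ be a Lipschitz constant of $Q$ in $\|x\|_1$, of polynomial bit length.

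For $i\le d$, replace $\mu_i$ by the distribution that gives mass $1/R$ to each of its quantiles $\xi_i(k)$ at the levels $(k+\frac12)/R$, $k\in[R]$. This moves $\mu_i$ by at most $D_i/R$ in Wasserstein distance. It therefore changes $\phi$ uniformly by at most

$$\Lambda\sum_{i\le d}D_i/R.\tag{6}$$

An $R$ of polynomial bit length makes this at most $\epsilon/4$.

Dualize the constraints of the other marginals, with multipliers $y_i:\operatorname{supp}\mu_i\to\mathbb R$ for $i>d$. The discretized objective at $a$ becomes $\min_y\Phi(a,y)$, where

$$\Phi(a,y)=\langle c_1,a\rangle+\sum_{i>d}\int y_i\,\mathrm d\mu_i+\max_\chi\sum_{k\in[R]^d}\chi(k)H(k),$$

$$H(k)=\max_{x_i\in\operatorname{supp}\mu_i,\ i>d}\Big\{Q\big(a,\xi_1(k_1),\dots,\xi_d(k_d),x_{d+1},\dots,x_N\big)-\sum_{i>d}y_i(x_i)\Big\},$$

and $\chi$ ranges over the couplings of $d$ uniform distributions on $[R]$.

Replacing $y_i$ by its largest $\Lambda$-Lipschitz minorant leaves $H$ unchanged and does not increase $\Phi$. Adding a constant to $y_i$ leaves $\Phi$ unchanged. We may thus impose $|y_i|\le\Lambda D_i$. The function $\Phi$ is convex and Lipschitz in polynomially many variables, so it remains to approximate its last term to a given accuracy $\epsilon'$. The predicate $H(k)\ge\theta$ is in NP, and $|H|$ has a known bound $\bar H$ of polynomial bit length.

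For $d=0$, use bisection.

For $d=1$, the term is the average of $H$. It is approximated by counting the pairs $(k,j)$ with $1\le j\le2\bar H/\epsilon'$ and $H(k)\ge j\epsilon'-\bar H$. Counting the solutions of an NP predicate takes polynomial time with a #P oracle (Toda and Watanabe 1992).

For $d=2$, Birkhoff's theorem turns the term into an $R\times R$ assignment problem. After rounding, negating and shifting, we need a minimum-weight perfect matching. The weights are non-negative integers of polynomial bit length, each computable in polynomial space.

Fenner, Gurjar and Thierauf (2016, Lemma 3.7) construct, by uniform circuits of depth polylogarithmic in $R$, a family of weight functions with $O(\log^2R)$ bits. For any bipartite graph on these vertices with a perfect matching, some member of the family has a unique minimum perfect matching. Apply this to the union of our optimal matchings, in which every perfect matching is optimal (their Corollary 3.3). Append each member to our weights as sufficiently low-order digits, obtaining weights $w$.

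As in Mulmuley, Vazirani and Vazirani (1987), the $2$-adic valuation of $\det(2^{w_{ij}})$ is at least the minimum $w$-weight of a perfect matching. Equality holds when the minimizer is unique. The leading digits of the smallest valuation over the family therefore give the optimum. Determinants are in uniform NC, so the whole computation has uniform circuits of exponential size and polynomial depth. These can be evaluated in polynomial space. ∎

## 7. Assemble-to-order systems and supply chain network design

The upper bounds in Theorem 2.2 follow from Theorem 2.1. For hardness we use exact penalties. A rational linear program with finite value has optimal multipliers bounded by a number of polynomial bit length that does not depend on its right-hand side. If $H$ exceeds this number, equality constraints can be replaced by a charge of at least $H$ per unit of violation without changing the value.

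### 7.1. Assemble-to-order systems

*Proof of Theorem 2.2(i).* Fix $a=1$ in the network of Section 5 with three uniform marginals, make all capacities finite, and let $C(x)$ be the minimum flow cost. By (5), approximating $C^*:=\sup_\mu\int C\,\mathrm d\mu$ is EXP-hard. Let $\bar u_e$ be the largest possible capacity of arc $e$.

Create one part for each arc and one for each node. For each arc $e=(v,w)$, create two products.

- Product $e^+$ uses parts $e$ and $w$. Its demand is the capacity of $e$, and its return is $2H-\kappa_e$.
- Product $e^-$ uses parts $e$ and $v$. Its demand is $\bar u_e$, and its return is $2H$.

Consider the order $a^0$ given by $a^0_e=\bar u_e$ and $a^0_v=r_v+\sum_{e\text{ leaving }v}\bar u_e$. It is non-negative because the network is feasible. The production plans that use up $a^0$ correspond exactly to the feasible flows $f$, through $z_{e^+}=f_e$ and $z_{e^-}=\bar u_e-f_e$. Any plan returns $H$ per unit of parts used, minus $\sum_e\kappa_ez_{e^+}$. So, for large $H$, all returns are positive and the maximal return $R(a,x)$ satisfies

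$$R(a^0,x)=H\|a^0\|_1-C(x).$$

It remains to make $a^0$ nearly optimal. Let $\Lambda$ be the largest unit return. Then $R$ is $\Lambda$-Lipschitz in $\|a\|_1$, and $0\le R\le\bar R$ for an explicit $\bar R$. Give every part the price $2\Lambda$. For each part $j$, add a product that uses only that part and returns $3\Lambda/\rho$. Its demand $x'_j$ equals $a^0_j$ with probability $\rho$ and is zero otherwise.

The new maximal return is at most

$$R(a,x)+\frac{3\Lambda}\rho\sum_j\min\{a_j,x'_j\}.$$

It equals this bound when $x'=0$, and it is never more than $\bar R$ below it. Hence $\phi(a)$ is within $K_1\rho\bar R$ of

$$\sum_j\big(2\Lambda a_j-3\Lambda\min\{a_j,a^0_j\}\big)+\sup_\mu\int-R(a,x)\,\mu(\mathrm dx).$$

The first sum exceeds its value at $a^0$ by at least $\Lambda\|a-a^0\|_1$. The expression is therefore minimized at $a^0$, and

$$\big|\phi_{\rm DRO}-C^*+(\Lambda+H)\|a^0\|_1\big|\le K_1\rho\bar R .$$

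A sufficiently small $\rho$ of polynomial bit length completes the reduction. ∎

### 7.2. Supply chain network design

In this model the continuous quantities are demands, so we let the edge failures supply the digits.

*Proof of Theorem 2.2(ii).* Take $T$ from Lemma 4.2 with $d=3$, and put $\delta=1/(256M)$. Use inputs $z=(\beta,\bar\beta)\in\mathbb R^{6n}$. At points with $\beta\in\{0,1\}^{3n}$ and $\bar\beta=-\beta$, read $\beta$ as the binary digits of some $k\in[M]^3$. Lemma 4.5 gives a circuit that is balanced on these points and has gates with values

$$o_i=\frac{k_i}{4M}\quad(i=1,2,3),\qquad o_0=\frac{\sum_i(k_i^2+k_i)+\delta(1-T(k))}{8M^2}.$$

*The network.* For $x\in[0,1]^3$ and $\xi\in\{0,1\}^{3n}$, define

$$C(x,\xi):=\max_{0\le\beta\le1,\ -1\le\bar\beta\le0,\ g}\Big\{\sum_j\big(\tfrac12-\xi_j\big)(\beta_j-\bar\beta_j)-G(z,g)+\sigma\Big(\sum_{i=1}^3x_io_i-o_0\Big)\Big\}.$$

Since $\beta_j-\bar\beta_j\ge0$, this has the form (2). Each $\xi_j$ is the capacity of one arc, and $\sigma x_i$ is the demand of node $o_i$, supplied by node $0$.

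Let $z^*$ be given by $\beta=1-\xi=-\bar\beta$, and let $g^*=g^*(z^*)$. Moving from $(z^*,g^*)$ to $(z,g)$ lowers the first sum by $\frac12\|z-z^*\|_1$ and raises the last term by at most $\sigma\|g-g^*\|_1$. By Lemma 4.4, the point $(z^*,g^*)$ is optimal. With $y=Mx$ and with $k$ encoded by $1-\xi$, we obtain

$$C(x,\xi)=\sum_j(1-\xi_j)-G_0+\frac{\sigma}{8M^2}(\Theta-\delta),\qquad\Theta:=\sum_{i=1}^3\psi_{k_i}(y_i)+\delta T(k).$$

*The worst case.* Let the $x_i$ be uniform and the $\xi_j$ fair bits. The choice $k=k(y)$ respects these marginals, so $\sup\mathbb E[\Theta]\ge3\bar\psi+\delta\operatorname{val}(T)$. Conversely, (3) implies

$$\Theta\le\sum_i\psi(y_i)+\delta T(k(y))+3\delta\,\mathbf 1\big\{\min_i\Delta(y_i)<2\delta\big\},$$

and the exceptional event has probability at most $12\delta$. Thus

$$\sup\mathbb E[\Theta]\in3\bar\psi+\delta\big(\operatorname{val}(T)+[0,36\delta]\big).$$

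Since $36\delta<1/(6M)$, Lemma 4.2 shows that approximating $\sup\mathbb E[C]$ is EXP-hard.

*Three layers.* Make all capacities finite. Let $U$ exceed the sum of their largest values plus $\sum_{v\ne0}\max_x|r_v|$. Replace each node $v\neq0$ by a supplier $v'$ with supply $U$ and a customer $v''$ with demand $U+r_v$. Replace node $0$ by a supplier $0'$ with supply $2U$ and a customer $0''$ with demand $U$.

Replace each arc $(v,w)$ by a route from $v'$ to $w''$ through a facility of its own. The route has the cost of the arc, and its throughput limit is the capacity of the arc. An arc of capacity $\xi_j$ gets the limit $1$ and one vulnerable edge. For every node $v$, also add a route from $v'$ to $v''$ with cost $0$ and limit $U$.

At full throughput, consider the shipments that meet all demands exactly and exhaust every supplier other than $0'$. They correspond exactly to the feasible flows. The added route carries $U$ minus the outflow of $v$ if $v\ne0$, and $U$ minus the inflow if $v=0$.

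Add a surcharge of $2H$ per unit shipped from $0'$ and $H$ per unit shipped from any other supplier. The total surcharge equals a known affine function of $x$, plus $2H$ times the excess delivery, plus $H$ times the unused supply outside $0'$. For large $H$, all route costs are positive and can be split between the two edges of the route. The second-stage cost at full throughput is then $C(x,\xi)$ plus that affine function.

Finally, give throughput the unit price $\rho>0$. Full throughput is feasible and minimizes the second-stage cost in every scenario. So $\phi_{\rm DRO}$ differs from $\sup\mathbb E[C]$ by a known constant, up to $\rho$ times the total throughput limit. Choose $\rho$ sufficiently small. ∎

## 8. Practical questions

**Question 1.** Could better test functions or a different reformulation achieve accuracy $\epsilon$ in time polynomial in the instance size and $\log(1/\epsilon)$, if calls to a mixed-integer linear solver are free?

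**Answer 1.** Not unless $\mathrm P^{\mathrm{NP}}=\mathrm{EXP}$, even for three uniform marginals. More generally, no oracle in PSPACE suffices unless $\mathrm{PSPACE}=\mathrm{EXP}$. For discrete marginals such a solver does suffice, by Theorem 2.1.

**Question 2.** Does this conflict with the good numerical performance reported by Neufeld and Xiang (2022)?

**Answer 2.** No. In our instances the normalized inverse accuracy $\Lambda\sum_iD_i/\epsilon$, in the notation of Section 6, is exponentially large. If it is polynomially bounded, then by (6) every marginal can be replaced by polynomially many atoms, and an NP oracle suffices for any $d$. So the restriction to high accuracy cannot be removed unless $\mathrm P^{\mathrm{NP}}=\mathrm{EXP}$.

**Question 3.** Does the difficulty come from the network or from the ambiguity set?

**Answer 3.** It needs the ambiguity set. Take the networks of Section 5 with three uncertain arcs. Robust optimization over the box $[0,1]^3$ is a single linear program, since the worst case is $x=0$. With independent uniform capacities, the expectation is approximated by a Riemann sum of exponentially many easily computed terms, so a #P oracle suffices. Fixing the same three marginals and leaving their dependence open makes the problem EXP-complete.

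## References

1. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research* 60, 2012.
2. J. M. Altschuler, E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optimization* 42, 2021.
3. C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. Preprint, arXiv:2605.25028, 2026.
4. L. Chen, W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. Distributionally robust linear and discrete optimization with marginals. *Operations Research* 70, 2022.
5. Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* 15, 2019.
6. M. Dyer, L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming* 106, 2006.
7. J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. *Proc. Structure in Complexity Theory*, 1995.
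8. S. Fenner, R. Gurjar, T. Thierauf. Bipartite perfect matching is in quasi-NC. *Proc. STOC*, 2016. Numbering as in arXiv:1601.06319.
9. L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science* 113, 55–73, 1993.
10. B. Gärtner, C. Helbling, Y. Ota, T. Takahashi. Large shadows from sparse inequalities. Preprint, 2013.
11. L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21, 1982.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* 2nd ed., Springer, 1993.
13. G. A. Hanasusanto, D. Kuhn, W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming* 159, 2016.
14. D. S. Hochbaum, N. Megiddo, J. Naor, A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* 62, 1993.
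15. V. Klee, G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972.
16. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.
17. A. S. Manne. Linear programming and sequential decisions. *Management Science* 6, 1960.
18. I. Meilijson, A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16, 1979.
19. K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
20. K. Natarajan, M. Song, C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science* 55, 2009.
21. A. Neufeld, Q. Xiang. Numerical method for approximately optimal solutions of two-stage distributionally robust optimization with marginal constraints. Preprint, arXiv:2205.05315, 2022.
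22. B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. *Mathematical Programming* 199, 2023.
23. S. Toda, O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science* 100, 1992.
24. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 1973.
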